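# One Neuron Suffices: An Elementary Proof of the FENet Risk Bound for Change-Point Detection in Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

FENet is a neural classifier that learns from labeled examples whether a functional time series contains a change in mean. Its main guarantee, Theorem 2 of Xu et al. [2026], bounds the misclassification risk of the empirical risk minimizer. The existing proof uses a Hilbert-space invariance principle, an expansion in Brownian bridges, and a VC-dimension bound that rests on real algebraic geometry. We give a self-contained proof that needs none of these. The main observation is that the *average* of the squared functional CUSUM norms is linear in the network's input, so a single neuron computes it and a second moment controls it. A count of linear sign patterns and one symmetrization finish the argument. The result is a finite-sample inequality that implies the original bound with $C=7$. We also make explicit the conventions on which the original proof relies, and show that the statement is false without them.

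## 1 Introduction

Monitoring systems often record one curve per day, such as the traffic profile of a server, and an operator needs to know whether the typical curve has shifted. When labeled records are available, the decision rule can be learned. One then wants a bound on how often the learned rule is wrong.

Statistically, this is a change-point problem for functional time series. One family of tests first projects the curves onto principal components (e.g. [Berkes et al., 2009]). Another uses the functional CUSUM (FCUSUM) process directly, through the integral [Horváth et al., 2014] or the maximum [Aue et al., 2018] of its squared norm.

The learning approach that we study goes back to Li et al. [2024]. They represented the scalar CUSUM test by a ReLU network, compared the empirical risk minimizer with that network, and showed that logarithmically many hidden units suffice. Xu and Fryzlewicz [2026] used the same scheme for convolutional networks. Xu et al. [2026] introduced FENet and carried the scheme over to functional data. Theirs is the only proof of the FENet risk bound that we know, and it has two parts. The first controls the maximal FCUSUM statistic through the invariance principle of Jirak [2013], a truncated Karhunen–Loève expansion, and the law of the supremum of a Brownian bridge. The second combines the VC inequality [Mohri et al., 2012] with the VC-dimension bound of Bartlett et al. [2019], which depends on the count of polynomial sign patterns of Warren [1968].

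The risk bound concerns only the trained network, so we may compare it with any member of the class. Choosing that member differently leads to the following contributions.

1. We compare with a single neuron that computes the averaged FCUSUM statistic. Markov's inequality then replaces all of the limit theory, and no maximal inequality is needed.

2. We bound the estimation error directly, without polynomial sign patterns, VC dimension or Sauer's lemma.

3. We obtain an explicit inequality for every series length and any number of change points, under second-moment conditions only.

The individual devices are classical. The averaged statistic is a discrete form of that of Horváth et al. [2014], and the coupling bound for autocovariances follows Hörmann and Kokoszka [2010]. Counting layer by layer is the method of Bartlett et al. [1998]. Reducing output weights to signs and fixing activation patterns appears in Arora et al. [2018], and the hyperplane recursion is Schläfli's (see [Cover, 1965]). Exchanging two samples is due to Vapnik and Chervonenkis [1971]; for its combination with Jensen's inequality, see Panchenko [2003]. Our contribution is the one-neuron comparison and the short proof assembled around it.

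Section 2 describes the model and the network, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Methodology

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|\cdot\|_2$ for the Euclidean norm. Let $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max(z,0)$. Throughout, $T\ge2$.

### 2.1 Functional Time Series with Change Points

We observe $\mathbf X=(X_1,\dots,X_T)$, where

$$X_t=\mu_k+\epsilon_t\quad\text{for } t_k^*<t\le t_{k+1}^*,\qquad 0=t_0^*<t_1^*<\dots<t_{m+1}^*=T,\tag{1}$$

and consecutive mean functions $\mu_k\in L^2[0,1]$ are distinct. We abbreviate this as $\mathbf X=\boldsymbol\mu+\boldsymbol\epsilon$. The number of changes, their positions and the means may be random, with a law that may depend on $T$. The label is $Y=\mathbb I\{m\ne0\}$. When $Y=1$, we measure the strength of the signal by

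$$\kappa=\max_{k\in[m]}\frac{\|\mu_k-\mu_{k-1}\|^2L_k^3}{T^2},\qquad L_k=\min(t_k^*-t_{k-1}^*,\ t_{k+1}^*-t_k^*).$$

### 2.2 Averaged Functional CUSUM Statistic

For $0\le t\le T$, let $\mathbf c_t\in\mathbb R^T$ have entries $c_{tj}=\mathbb I\{j\le t\}-t/T$. Then $\mathbf c_0=\mathbf c_T=\mathbf 0$ and $\|\mathbf c_t\|_2^2=t(T-t)/T\le T/4$. The FCUSUM process and its root mean square are

$$U_t(\mathbf X)=\frac1{\sqrt T}\sum_{j=1}^Tc_{tj}X_j,\qquad Q(\mathbf X)=\Big(\frac1T\sum_{t=0}^{T}\|U_t(\mathbf X)\|^2\Big)^{1/2}.$$

Each $U_t$ is linear, so $Q$ is a seminorm.

### 2.3 The FENet Class

Let $\mathbf S_{\mathbf X}=(\langle X_i,X_j\rangle)_{i,j\in[T]}$. The input of FENet is the vector $\tilde{\mathbf x}\in\mathbb R^{T(T-1)}$ with blocks $\tilde{\mathbf x}_t=\mathbf S_{\mathbf X}\mathbf c_t/T$ for $t\in[T-1]$. The class $\mathcal H_{1,T-1}$ consists of the classifiers

$$h(\tilde{\mathbf x})=\mathbb I\Big\{\sum_{j=1}^{T-1}\alpha_j\,\sigma(\mathbf w_j^\top\tilde{\mathbf x}+\beta_j)>\lambda\Big\}\tag{2}$$

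with arbitrary real weights and biases. The threshold $\lambda$ may be trainable or fixed at a positive value. Our proofs cover both conventions.

**Lemma 1** *For every $a>0$, the classifier $h_a=\mathbb I\{Q(\mathbf X)>a\}$ belongs to $\mathcal H_{1,T-1}$ and requires only one hidden unit.*

The training set $\mathcal D$ consists of $N$ independent copies of $(\tilde{\mathbf x},Y)$. Let $h_{ERM}$ be any measurably chosen minimizer over $\mathcal H_{1,T-1}$ of the number of training errors. We write $R(h)=\mathbb P(h(\tilde{\mathbf x})\ne Y)$, so that $R(h_{ERM})=\mathbb P(h_{ERM}(\tilde{\mathbf x})\neq Y\mid\mathcal D)$.

## 3 Asymptotic Properties

We use the following weak dependence condition.

**Assumption 1** *[i] The errors are centered and square integrable, and $\epsilon_t=f(\eta_t,\eta_{t-1},\dots)$ for a measurable $f$ and an IID sequence $(\eta_t)_{t\in\mathbb Z}$. [ii] Let $\epsilon_t^l=f(\eta_t,\dots,\eta_{t-l+1},\eta^*_{t-l},\eta^*_{t-l-1},\dots)$, where $(\eta_t^*)$ is an independent copy of $(\eta_t)$. With $\delta_0=(\mathbb E\|\epsilon_0\|^2)^{1/2}$ and $\delta_l=(\mathbb E\|\epsilon_t-\epsilon_t^l\|^2)^{1/2}$ for $l\ge1$, we have $\Theta:=\sum_{l\ge0}\delta_l<\infty$.*

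This is the approximability condition of Hörmann and Kokoszka [2010] with exponent $2$. Xu et al. [2026] assume it with an exponent $p>2$, which implies our version by Jensen's inequality. Our first result places no condition on the changes.

**Theorem 1** *Under Assumption 1, for all $T\ge2$, $N\ge1$, $b>0$ and $\varphi\in(0,1)$, with probability at least $1-\varphi$,*

$$R(h_{ERM})\le\frac{48\,\Theta^2}{b}+\mathbb P(Y=1,\ \kappa<b)+\sqrt{\frac{16\,T^3\ln(2N+1)+8\ln(1/\varphi)}{N}}.\tag{3}$$

For the risk to become small, the changes must be detectable.

**Assumption 2** *For every $b>0$, $\mathbb P(Y=1,\ \kappa<b)\to0$ as $T\to\infty$.*

Xu et al. [2026] impose a stronger condition inside the proof of their Theorem 4, where they take one change of fixed size at $\lfloor T\theta\rfloor$ with $\theta\in(0,1)$. In that setting $\kappa/T$ has a positive limit, so Assumption 2 holds. The same is true for several changes at fixed fractions of $T$. By dominated convergence, the assumption also holds when the number, fractions and sizes of the changes are drawn from a prior that does not depend on $T$.

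Let $\lambda_1>0$ be the largest eigenvalue of the long-run covariance operator of $(\epsilon_t)$. The next result is Theorem 2 of Xu et al. [2026], with $C=7$ and $K_0=0$.

**Theorem 2** *Under Assumptions 1 and 2, for every $K>0$ there is a $T_0$ such that, for $\lambda=K^2$ and all $T>T_0$, $N\ge2$ and $\varphi\in(0,1)$, with probability at least $1-\varphi$,*

$$\mathbb P(h_{ERM}(\tilde{\mathbf x})\ne Y\mid\mathcal D)\le2e^{-2K/\lambda_1}+7\sqrt{\frac{T^3\ln(T)\ln(N)+\ln(1/\varphi)}{N}}.\tag{4}$$

*The same holds for any other positive or trainable threshold, and the factor $\ln(T)$ may be deleted.*

**Remark 1** *The printed statement in Xu et al. [2026] introduces $T_0$ before $K$ and mentions neither a condition on the changes nor $N\ge2$. Its proof lets $T\to\infty$ with $K$ and the break fraction fixed, and Theorem 2 follows that reading. Proposition 1 in Appendix A.1 shows that the statement is false if any of these three conventions is dropped.*

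**Remark 2** *Suppose that whenever $Y=1$, some jump of size at least $\rho$ has both adjacent segments of length at least $\theta T$. Taking $b=\rho^2\theta^3T$ reduces the first two terms of Equation (3) to $48\Theta^2/(\rho^2\theta^3T)$. This makes $T_0$ explicit.*

## 4 Conclusion and Discussion

The FENet risk bound follows from the Cauchy–Schwarz, Jensen and Markov inequalities and one induction. The reason is that the embedding turns an averaged quadratic statistic into a linear one, so the comparison never has to take a maximum over candidate locations.

The argument bypasses the null distribution of the maximal FCUSUM statistic and so gives no information about it. We also do not address localization (Theorem 3 of Xu et al. [2026]) or the gap between exact empirical risk minimization and gradient training. Since $h_a$ is a linear classifier, it would be of interest to identify the change-point problems for which the hidden layer provably helps.

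## A Additional Theoretical Results and Proofs

### A.1 Additional Theoretical Results

The two propositions below concern the scope of Theorem 2. Neither is used in the proofs of Theorems 1 and 2.

**Proposition 1** *Theorem 2 becomes false if [i] $T_0$ must be independent of $K$, or [ii] Assumption 2 is omitted, or [iii] $N=1$ is allowed. This remains so if $7$ is replaced by any constant and $K$ is required to be large.*

Xu et al. [2026] use their condition on the changes only to show that the maximal FCUSUM statistic diverges. That property alone is also enough, at the cost of one application of Doob's inequality.

**Proposition 2** *Theorem 2 remains true if Assumption 2 is replaced by the condition that $\mathbb P(Y=1,\ \max_t\|U_t(\mathbf X)\|^2\le b)\to0$ for every $b>0$.*

### A.2 Proofs of Theoretical Results

**Proof of Lemma 1:** Expanding the square gives $\|U_t(\mathbf X)\|^2=\mathbf c_t^\top\mathbf S_{\mathbf X}\mathbf c_t/T=\mathbf c_t^\top\tilde{\mathbf x}_t$. Hence $Q(\mathbf X)^2=\mathbf w^\top\tilde{\mathbf x}$, where $\mathbf w$ has blocks $\mathbf c_t/T$. For any $\lambda>0$, we therefore have $h_a=\mathbb I\{\lambda a^{-2}\sigma(\mathbf w^\top\tilde{\mathbf x})>\lambda\}$. ∎

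**Lemma 2** *Under Assumption 1, $\mathbb E\,Q(\boldsymbol\epsilon)^2\le\Theta^2/4$. Moreover, $Q(\boldsymbol\mu)=0$ if $Y=0$, and $Q(\boldsymbol\mu)^2\ge\kappa/48$ if $Y=1$.*

**Proof of Lemma 2:** Let $\gamma_l=\mathbb E\langle\epsilon_0,\epsilon_l\rangle=\gamma_{-l}$. For $l\ge1$, the variable $\epsilon_l^l$ is centered and independent of $\epsilon_0$, so

$$|\gamma_l|=|\mathbb E\langle\epsilon_0,\epsilon_l-\epsilon_l^l\rangle|\le\delta_0\delta_l.$$

Thus $\sum_{l\in\mathbb Z}|\gamma_l|\le\delta_0^2+2\delta_0\sum_{l\ge1}\delta_l\le\Theta^2$. Using $|c_{ti}c_{tj}|\le(c_{ti}^2+c_{tj}^2)/2$,

$$\mathbb E\|U_t(\boldsymbol\epsilon)\|^2=\frac1T\sum_{i,j}c_{ti}c_{tj}\gamma_{i-j}\le\frac{\|\mathbf c_t\|_2^2}{T}\,\Theta^2\le\frac{\Theta^2}4.$$

Since $U_0=U_T=0$, averaging over $t$ proves the first claim.

Let $\bar\mu$ be the average of the $T$ entries of $\boldsymbol\mu$. For $t_k^*\le t\le t_{k+1}^*$, the map $t\mapsto\sqrt T\,U_t(\boldsymbol\mu)$ is affine with slope $\mu_k-\bar\mu$. If $Y=0$, it vanishes identically. If $Y=1$, take $k$ attaining $\kappa$, and put $\rho=\|\mu_k-\mu_{k-1}\|$ and $L=L_k$. On one of the two segments adjacent to $t_k^*$, the slope $B$ has norm at least $\rho/2$. Choose $L+1$ consecutive integers in that closed segment, with midpoint $\bar t$, and write the map there as $A+(t-\bar t)B$. Summing over these integers, the cross terms cancel, and

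$$T^2Q(\boldsymbol\mu)^2\ge\sum_t\|A+(t-\bar t)B\|^2\ge\|B\|^2\,\frac{L(L+1)(L+2)}{12}\ge\frac{\rho^2L^3}{48}.\qquad∎$$

**Lemma 3** *The class $\mathcal H_{1,T-1}$ labels any $n\ge1$ inputs in at most $(n+1)^{2T^3}$ ways.*

**Proof of Lemma 3:** We first show that linear functionals $\ell_1,\dots,\ell_n$ on a $q$-dimensional space produce at most $(n+1)^q$ patterns $(\mathbb I\{\ell_i(\mathbf z)>0\})_{i\in[n]}$. This is clear if $n=0$ or $q=0$, and we induct on $n$. Each pattern of $\ell_1,\dots,\ell_{n-1}$ is realized on a convex set. If the pattern has two extensions, then $\ell_n\ne0$ and this set meets $\ker\ell_n$, which has dimension $q-1$. So there are at most $n^q+n^{q-1}\le(n+1)^q$ patterns.

Now append a coordinate $1$ to the inputs to absorb the biases. This gives $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with $d=T(T-1)+1\le T^2$. Since $|\alpha|\sigma(z)=\sigma(|\alpha|z)$, we may assume that each $\alpha_j=\pm1$. For each unit $j$, there are two choices of $\alpha_j$ and at most $(n+1)^d$ choices of the activation pattern $e_{ij}=\mathbb I\{\mathbf w_j^\top\mathbf x_i>0\}$, $i\in[n]$. Once these are fixed for all $j$, the label of $\mathbf x_i$ is

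$$\mathbb I\Big\{\sum_j\alpha_je_{ij}\,\mathbf w_j^\top\mathbf x_i-\lambda>0\Big\}.$$

The expression inside is linear in $(\mathbf w_1,\dots,\mathbf w_{T-1},\lambda)$. The total number of labelings is therefore at most

$$\big(2(n+1)^d\big)^{T-1}(n+1)^{(T-1)d+1}\le(n+1)^{2(T-1)d+T}\le(n+1)^{2T^3}.\qquad∎$$

**Proof of Theorem 1:** Put $a=\sqrt{b/192}$, and suppose that $Q(\boldsymbol\epsilon)<a$. If $Y=0$, then $Q(\mathbf X)<a$ by Lemma 2. If $Y=1$ and $\kappa\ge b$, then $Q(\boldsymbol\mu)\ge2a$ by Lemma 2, so $Q(\mathbf X)>a$. In both cases $h_a$ is correct. Markov's inequality gives

$$R(h_a)\le\mathbb P(Q(\boldsymbol\epsilon)\ge a)+\mathbb P(Y=1,\ \kappa<b)\le\frac{48\Theta^2}{b}+\mathbb P(Y=1,\ \kappa<b).\tag{5}$$

It remains to bound $\Delta=R(h_{ERM})-R(h_a)$. Write $\mathcal D=(Z_1,\dots,Z_N)$, let $(Z_1',\dots,Z_N')$ be an independent copy, and define

$$g_h(\mathbf x,y)=\mathbb I\{h(\mathbf x)\ne y\}-\mathbb I\{h_a(\mathbf x)\ne y\},\qquad F=\sum_{i=1}^N\big[g_{h_{ERM}}(Z_i')-g_{h_{ERM}}(Z_i)\big].$$

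By Lemma 1 and the minimality of $h_{ERM}$, we have $\sum_ig_{h_{ERM}}(Z_i)\le0$. Hence $N\Delta\le\mathbb E[F\mid\mathcal D]$.

Draw independent uniform signs $\xi_1,\dots,\xi_N$, exchange $Z_i$ with $Z_i'$ whenever $\xi_i=-1$, and recompute $h_{ERM}$ and $F$. This preserves the law of $F$. The new value is $\sum_i\xi_iv_i$ for some vector $\mathbf v$, depending on the signs, in the set

$$V=\big\{\big(g_h(Z_i')-g_h(Z_i)\big)_{i\in[N]}:h\in\mathcal H_{1,T-1}\big\}\subset[-2,2]^N.$$

The set $V$ is formed from the unexchanged samples and does not depend on the signs. By Lemma 3, $|V|\le\Pi:=(2N+1)^{2T^3}$. For $\tau>0$, apply Jensen's inequality, average over the signs, and use $\cosh z\le e^{z^2/2}$:

$$\mathbb Ee^{\tau N\Delta}\le\mathbb Ee^{\tau F}\le\mathbb E\sum_{\mathbf v\in V}\prod_{i=1}^N\cosh(\tau v_i)\le\Pi\,e^{2N\tau^2}.$$

Markov's inequality with $\tau=r/4$ yields $\mathbb P(\Delta>r)\le\Pi e^{-Nr^2/8}$. The right side equals $\varphi$ when $r$ is the square root in Equation (3). Adding Equation (5) completes the proof. ∎

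**Proof of Theorem 2:** Take $b=48\Theta^2e^{2K/\lambda_1}$, which is positive because $\lambda_1>0$ forces $\Theta>0$. By Assumption 2, there is a $T_0\ge2$ with $\mathbb P(Y=1,\ \kappa<b)\le e^{-2K/\lambda_1}$ for all $T>T_0$. The first two terms of Equation (3) then sum to at most $2e^{-2K/\lambda_1}$. For $N\ge2$ we have $2N+1\le N^3$, so the third term is at most

$$7\sqrt{\frac{T^3\ln N+\ln(1/\varphi)}{N}}.$$

Since $\ln T\ge1$ for $T\ge3$, Equation (4) follows. ∎

This completes the proof of the main result. We now prove the two supplementary propositions.

**Proof of Proposition 1:** Let $Y$ be a fair coin, and let $X_t$ be the constant function $Y\,\mathbb I\{t>t^*\}+\zeta_t$, where the $\zeta_t$ are IID standard normal and independent of $Y$. Assumption 1 holds for every exponent, and $\lambda_1=1$. The two conditional laws are Gaussian with identity covariance and means at distance $\sqrt{T-t^*}$. Every classifier therefore has risk at least $\Phi(-\sqrt{T-t^*}/2)>0$, where $\Phi$ is the standard normal distribution function.

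[i] Take $t^*=\lfloor T/2\rfloor$, so that Assumption 2 holds. Fix $T>T_0$ and $\varphi=1/2$. The right side of Equation (4) tends to zero as $K,N\to\infty$, which contradicts the lower bound.

[ii] Take $t^*=T-1$, so that the risk is at least $\Phi(-1/2)$ for every $T$. Choose $K$ with $2e^{-2K}<\Phi(-1/2)$, fix $T>T_0$ and $\varphi=1/2$, and let $N\to\infty$.

[iii] Take $t^*=\lfloor T/2\rfloor$. When $N=1$, a constant classifier minimizes the training error and has risk $1/2$. As $\varphi\to1$, the right side of Equation (4) tends to $2e^{-2K}$, which is below $1/2$ for $K\ge1$. ∎

**Proof of Proposition 2:** We use the martingale decomposition of Hannan [1973]; see also Wu [2007]. Let $\mathcal F_j$ be generated by $(\eta_i)_{i\le j}$, and put

$$D_{j,l}=\mathbb E[\epsilon_j\mid\mathcal F_{j-l}]-\mathbb E[\epsilon_j\mid\mathcal F_{j-l-1}],\qquad l\ge0.$$

For $l\ge1$, the variable $\epsilon_j^l$ is centered and independent of $\mathcal F_{j-l}$. It follows that $\mathbb E\|\mathbb E[\epsilon_j\mid\mathcal F_{j-l}]\|^2\le\delta_l^2$, and this also holds for $l=0$. Hence $\mathbb E\|D_{j,l}\|^2\le\delta_l^2$ and $\epsilon_j=\sum_{l\ge0}D_{j,l}$ in mean square.

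For fixed $l$, the $D_{j,l}$ are martingale differences in $j$. Doob's inequality states that $\mathbb E\max_{t\le T}\|W_t\|^2\le4\,\mathbb E\|W_T\|^2$ for a square-integrable martingale $(W_t)$. It gives $\mathbb E\max_{t\le T}\|\sum_{j=1}^tD_{j,l}\|^2\le4T\delta_l^2$. Summing over $l$ by Minkowski's inequality,

$$\mathbb E\max_t\|U_t(\boldsymbol\epsilon)\|^2\le\frac4T\,\mathbb E\max_{t\le T}\Big\|\sum_{j=1}^t\epsilon_j\Big\|^2\le16\Theta^2.$$

Fix an admissible $\lambda>0$, and consider the classifier $h=\mathbb I\{\sum_{t=1}^{T-1}\sigma(\mathbf c_t^\top\tilde{\mathbf x}_t-b)>\lambda\}\in\mathcal H_{1,T-1}$. It outputs $0$ when $\max_t\|U_t(\mathbf X)\|^2\le b$, and $1$ when this maximum exceeds $b+\lambda$. Therefore

$$R(h)\le\frac{16\Theta^2}b+\mathbb P\big(Y=1,\ \max_t\|U_t(\mathbf X)\|^2\le b+\lambda\big).$$

With $b=16\Theta^2e^{2K/\lambda_1}$, this is at most $2e^{-2K/\lambda_1}$ for all large $T$. The bound on $\Delta$ in the proof of Theorem 1 used only that $h_a$ is a fixed member of the class, so it applies with $h$ in its place. Equation (4) follows as before. ∎
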